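\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\sB}{\mathsf B}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Lip}{\operatorname{Lip}}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks

\title{Stationary Bias to All Orders in Nonlinear\\ Two- and Multi-Timescale Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
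\maketitle

\begin{abstract}
With constant step sizes, the stationary mean of a stochastic approximation recursion usually misses the root being sought. For nonlinear two-timescale recursions with Markov noise, Madhusudanarao and Singh computed this bias to first order in the fast step $\eta$, with an $O(\eta^{3/2})$ remainder uniform in the step-size ratio. We expand the bias to every order with the same uniformity. Smoothness of order $s>2$ gives the remainder $O(\eta^{s/2})$. For analytic data the coefficients grow at most factorially, and a suitable truncation has error $O(e^{-c/\eta})$. Examples show that these orders are sharp. The results allow any number of timescales and Markov noise that depends on the iterate. Their hypotheses are local, apart from one explicit tail term in the error, which is exponentially small when the limiting ODEs are globally attracting. Every coefficient is a rational function of the step-size ratios that stays regular as they vanish. Consequently, Richardson--Romberg extrapolation attains arbitrary order at arbitrarily large timescale separation.
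\end{abstract}

\section{Introduction}
Stochastic approximation (SA) seeks a root of an averaged vector field from noisy evaluations. When the steps are held constant, the iterates keep fluctuating, and the mean of their invariant law is displaced from the root. This displacement $m$, the \emph{stationary bias}, is the error left after averaging a long run. Extrapolation across step sizes can reduce it, to an order set by the available expansion of $m$.

Two-timescale SA uses a fast step $\eta$ and a slow step $\varepsilon=\rho\eta$. For nonlinear updates and an exogenous finite Markov chain, Madhusudanarao and Singh \cite[Theorems 1 and 2]{MS} proved, uniformly in small $\rho$, that
\begin{equation}\label{eq:MS}
 m=\eta b(\rho)+O(\eta^{3/2})
  =\eta b_0+\varepsilon b_1+\frac{\varepsilon^2}{\eta}b_2
   +O\Bigl(\eta^{3/2}+\frac{\varepsilon^3}{\eta^2}\Bigr).
\end{equation}
They assume that the stationary fourth moment of the error is $O(\eta^2)$. They obtain $\eta^2$ in place of $\eta^{3/2}$ for additive independent noise, and ask for a sharper remainder under Markov noise.

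Uniformity is the obstacle to continuing the expansion. Each further order requires another inversion of the linearized dynamics, whose slowest decay rate is of order $\rho$. An estimate based on that rate loses a factor $1/\rho$ at every inversion. We work instead with the \emph{length} of the linearized trajectories, which stays bounded as $\rho\downarrow0$. A bound on this length provides coordinates in which the inversion can be repeated indefinitely without losing any power of $\rho$.

If the averaged field has smoothness $s>2$ near the root, and the updates and the transition kernel have smoothness $s-1$, we prove for every invariant law that
\begin{equation}\label{eq:intro}
 m=\sum_{1\le n<s/2}\eta^n\beta_n+O(\eta^{s/2}+\tau),
\end{equation}
uniformly in $\rho$ (Theorem~\ref{thm:smooth}). Here $\tau$ is a first moment of the invariant law outside a fixed ball. The hypothesis of \cite{MS} gives $\tau=O(\eta^2)$, and global attraction of the limiting ODEs gives $\tau=O(e^{-c/\eta})$ (Proposition~\ref{prop:local}). For analytic data, $|\beta_n|\le C^nn!$, and keeping about $c/\eta$ terms replaces $\eta^{s/2}$ by an exponentially small error (Theorem~\ref{thm:analytic}).

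Each $\beta_n$ is a rational function of $\rho$ that is regular at zero. Hence \eqref{eq:MS} is the beginning of a double series in the monomials $\eta^{n-j}\varepsilon^j$, $n\ge1$, $j\ge0$ (Theorem~\ref{thm:ratio}). This answers the question in \cite{MS}. Under exactly the hypotheses of that paper, the term $O(\eta^{3/2})$ improves to $o(\eta^{3/2})$ but the exponent cannot be raised. One more derivative gives $O(\eta^2)$ (Corollary~\ref{cor:MS}).

The same proof covers any number of timescales, more general matrix gains, and controlled Markov noise on a general state space. It yields extrapolation rules of every order and a finite-time bound that needs no coupling assumption. We require the update at each fixed iterate to be bounded in the noise variable, which is automatic for a finite chain.

\paragraph{Related work.}
For one timescale, first-order bias expansions appear in \cite{DDB} for stochastic gradient descent, in \cite{HZCX} for nonlinear Markov SA with remainder $O(\eta^{3/2})$, and in \cite{AG} for controlled finite chains and compactly confined iterates with remainder $O(\eta^2)$. Li et al.\ \cite{LLRW} give two terms and an $O(\eta^{5/2})$ remainder for independent data. Huo, Chen and Xie \cite{HCX} give a full series for linear recursions. For two timescales, Kwon et al.\ \cite{KDCX} treat linear recursions to first order with remainder $O(\eta^2)$, and Lamouri, Baudry and Gast \cite{LBG} bound the nonlinear bias by $O(\eta+\rho^2)$ under controlled Markov noise. The closest work is \cite{MS}, from which we take the problem, the principle that slow forcing must keep its factor $\rho$, and the form of our examples. We know of no earlier expansion beyond first order for nonlinear two-timescale recursions that is uniform in the ratio.

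Several of our tools are classical. Poisson correctors and perturbed test functions are developed in \cite{BMP,KY}, and their use for invariant measures and weak errors follows \cite{TT,MST}. Lemma~\ref{lem:normal} is a variant of the triangular form in the Kreiss matrix theorem \cite{KL}. Lemma~\ref{lem:transport} is a majorant estimate in the Poincar\'e domain \cite{Arnold}, here made uniform over widely separated eigenvalues. Shrinking radii and optimal truncation come from analytic averaging and backward error analysis \cite{Neishtadt,HL}.

\paragraph{Notation.}
We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|$ for operator and supremum norms. The product $\xi\cdot\xi'=\sum_i\xi_i\xi'_i$ is bilinear, also on $\mathbb C^d$. The derivative $\nabla^j\varphi[\,\cdots]$ is a multilinear form. Constants $C,c>0$ may change between occurrences. They never depend on $\eta$, on the ratios, or on the gain within the class $\cD_K$ defined below.

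\section{Model and Assumptions}
\subsection{Recursion and Gains}
Let $z_k\in\R^d$, and let $Y_k$ take values in a measurable space $\mathsf Y$. We study
\begin{equation}\label{eq:rec}
 z_{k+1}=z_k+\eta DG(Y_k,z_k),\qquad
 \mathbb P(Y_{k+1}\in\cdot\mid\mathcal F_k)=P_{z_k}(Y_k,\cdot),
\end{equation}
where $\mathcal F_k$ is the history through time $k$, the data $G$ and $P$ are jointly measurable, and the \emph{gain} $D$ is a real matrix with $\|D\|\le1$. The transition operator of $(Y_k,z_k)$ is
\[
 \cP f(y,z)=\int P_z(y,dy')\,f\bigl(y',z+\eta DG(y,z)\bigr).
\]
We place the root at the origin, so the bias of an invariant law $\pi$ is $m=\E_\pi z$.

For $L$ timescales, split $z=(z^1,\dots,z^L)$ and take
\[
 D=D_\rho=\diag(I,\rho_1I,\rho_1\rho_2I,\dots,\rho_1\cdots\rho_{L-1}I),
 \qquad \rho\in(0,1]^{L-1}.
\]
Block $i$ then has step $\varepsilon_i=\eta\rho_1\cdots\rho_{i-1}$. The model of \cite{MS} has $L=2$, $z=(x,\theta)$, finite $\mathsf Y$, and $P_z$ independent of $z$.

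\subsection{Standing Assumptions}
Let $\sB$ be the Banach algebra of bounded measurable complex functions on $\mathsf Y$. We regard $G(z)=G(\cdot,z)$ as an element of $\sB^d$ and $P_z$ as an operator on $\sB$.

\begin{assumption}[Markov input]\label{as:markov}
The kernel $P_0$ has an invariant probability $\mu$, and $I-P_0+\Pi$ is invertible on $\sB$, where $\Pi a$ is the constant function $\mu a$. The map $z\mapsto P_z$ is norm continuous at $0$.
\end{assumption}
The invertibility holds under a Doeblin condition, and for every finite chain with one recurrent class. For $z$ near $0$, define
\[
 Z_z=(I-P_z+\Pi)^{-1},\qquad \cU(z)=Z_zG(z),\qquad \bar G(z)=\mu\,\cU(z).
\]
Then
\begin{equation}\label{eq:poisson}
 Z_z1=1,\qquad \mu Z_0=\mu,\qquad (I-P_z)Z_za=a-\mu Z_za\quad(a\in\sB).
\end{equation}
In particular, $(I-P_z)\cU=G-\bar G$. So $\cU$ is a Poisson corrector, and $\bar G(z)$ is the average of $G(z)$ under any invariant law of $P_z$.

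Write $\Lip_s$ for the maps with $k=\lceil s\rceil-1$ derivatives, the last being H\"older continuous with exponent $s-k$. For integer $s$, this class contains $C^s$ locally.

\begin{assumption}[Local regularity]\label{as:smooth}
We have $\bar G(0)=0$, and one of the following holds near $0$.
\begin{itemize}
\item \emph{Smooth case of order $s>2$:} $\bar G\in\Lip_s$ and $G,P\in\Lip_{s-1}$.
\item \emph{Analytic case:} $G$ and $P$ are given by norm-convergent power series in $z$.
\end{itemize}
\end{assumption}

\begin{assumption}[Local stability]\label{as:gain}
With $J=\nabla\bar G(0)$ and a fixed $K<\infty$, the gain lies in
\[
 \cD_K=\Bigl\{D:\ \|D\|\le1,\ DJ\text{ is Hurwitz},\
 \int_0^\infty\|e^{tDJ}D\|\,dt\le K\Bigr\}.
\]
\end{assumption}
Since $\frac{d}{dt}e^{tDJ}=e^{tDJ}DJ$, the integral controls the length of the linearized trajectories. It does not change when $D$ is multiplied by a positive scalar. Proposition~\ref{prop:gains} derives Assumption~\ref{as:gain} from the usual Hurwitz conditions.

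Behavior far from the root enters only through
\[
 \mathsf t_r(y,z)=(1+|z|+|G(y,z)|)\mathbf 1\{|z|>r\},
 \qquad \tau_r(\nu)=\int\mathsf t_r\,d\nu .
\]
The last assumption concerns $D=D_\rho$ and is used only to bound $\tau_r$. Write $z^{>i}=(z^{i+1},\dots,z^L)$.

\begin{assumption}[Global attraction]\label{as:global}
For all small $\eta$ and $\rho$, the recursion preserves a fixed closed set $\sZ\ni0$, possibly $\R^d$. Moreover:
\begin{itemize}
\item[(a)] $G=\bar G+(I-P_z)\cV$ on $\sZ$, where $\cV:\sZ\to\sB^d$ is Lipschitz and $\bar G$ is extended to a Lipschitz field on $\R^d$.
\item[(b)] There are Lipschitz maps $\lambda_i(z^{>i})$, with $\lambda_i(0)=0$ and $\lambda_L=0$, having the following property. Let $g_i(z^i,z^{>i})$ be block $i$ of $\bar G$ after substituting $\lambda_1,\dots,\lambda_{i-1}$ successively for $z^1,\dots,z^{i-1}$. Let $\Phi^i_t(z)$ solve $\dot\zeta=g_i(\zeta,z^{>i})$ with $\zeta(0)=z^i$. Then, for each $i$,
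\[
 \lim_{t\to\infty}\ \sup_{z\in\sZ}
 \frac{|\Phi^i_t(z)-\lambda_i(z^{>i})|}{1+|z|}=0 .
\]
\end{itemize}
\end{assumption}
For $L=2$, these are the frozen fast ODE and the reduced slow ODE. Part (a) holds for an exogenous chain satisfying Assumption~\ref{as:markov} and a Lipschitz $G$. Part (b) holds if the ODEs are globally exponentially stable, uniformly in the frozen variables, as they are under the contraction conditions of \cite[Proposition 4]{MS}. For bounded $\sZ$, global asymptotic stability of each $\lambda_i(z^{>i})$ is enough (Appendix~\ref{app:local}).

\section{Geometry, Noise, and Test Functions}
\subsection{Relaxation on Several Clocks}
Call $J$ \emph{nested Hurwitz} if its first diagonal block $A$ is Hurwitz and, when $L>1$, the Schur complement $S$ of $A$ is nested Hurwitz for the remaining blocks. For $L=2$, this is the stability hypothesis of \cite{MS}.

\begin{proposition}[Admissible gains]\label{prop:gains}
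If $J$ is nested Hurwitz, there are $K,\rho_0>0$ such that $D_\rho\in\cD_K$ for all $\rho\in(0,\rho_0]^{L-1}$. For $L=2$, one may take any $\rho_0\le1$ such that $D_\rho J$ is Hurwitz on $(0,\rho_0]$. If $J$ is symmetric negative definite, then $\cD_{d\|J^{-1}\|}$ contains every symmetric positive definite $D$ with $\|D\|\le1$.
\end{proposition}

The next lemma gives each mode its own clock and makes the coupling small relative to that clock.

\begin{lemma}[Normal form]\label{lem:normal}
Put $\Theta=K\|J\|$. For each $D\in\cD_K$ there is a complex matrix $T$, with $\|T\|+\|T^{-1}\|\le C$, such that
\[
 TDJT^{-1}=\Lambda(I+E),\qquad
 \Lambda=\diag(\kappa_1,\dots,\kappa_d),\qquad
 \sum_{i,j}|E_{ij}|\le\frac1{4\Theta}\le\frac14 .
\]
The $\kappa_i$ are the eigenvalues of $DJ$ in order of decreasing modulus, and $|\kappa_i|\le\Theta|\Re\kappa_i|$.
\end{lemma}
Appendix~\ref{app:geometry} proves both statements.

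\subsection{The Poisson Hierarchy}\label{sec:hierarchy}
We define the coefficients by formal power series in $z$, starting with the analytic case. For a series $a$ with coefficients in $\sB$, put $\bar a=\mu Za$ and $\langle a\rangle=\bar a(0)=\mu a(0)$. Define a scalar series $\varphi_a$ and a $\sB$-valued series $U_a$ by
\begin{equation}\label{eq:transport}
 \nabla\varphi_a[D\bar G]=\bar a-\langle a\rangle,\quad \varphi_a(0)=0,
 \qquad U_a=\nabla\varphi_a[D\cU]-Za .
\end{equation}
The first equation has a unique formal solution, found degree by degree. Indeed, on homogeneous polynomials of degree $l\ge1$, the map $\varphi\mapsto\nabla\varphi[DJz]$ has the eigenvalues $\alpha\cdot\kappa$, where $\alpha\in\mathbb N_0^d$ and $|\alpha|=\sum_i\alpha_i=l$. All of them have negative real part.

By \eqref{eq:poisson}, $\nabla\varphi_a[DG]+(P-I)U_a=a-\langle a\rangle$. Taylor expansion therefore gives, for $f_a=\eta^{-1}\varphi_a+U_a$,
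\begin{equation}\label{eq:step}
 (\cP-I)f_a=a-\langle a\rangle-\sum_{j\ge1}\eta^j\cT_ja,
\end{equation}
where
\[
 \cT_ja=-\frac{\nabla^{j+1}\varphi_a[(DG)^{\otimes(j+1)}]}{(j+1)!}
        -\frac{(P\nabla^jU_a)[(DG)^{\otimes j}]}{j!}.
\]
Each error term in \eqref{eq:step} can be fed back into \eqref{eq:transport}. For $\ell\in\R^d$, this leads to
\begin{equation}\label{eq:coeff}
 a_0=\ell^\top z,\qquad a_n=\sum_{j=1}^n\cT_ja_{n-j},\qquad
 \ell^\top\beta_n(D)=\langle a_n\rangle .
\end{equation}
The construction is real and linear in $\ell$, so it defines $\beta_n(D)\in\R^d$.

In the smooth case, we apply it to a polynomial model. Let $\bar G^\circ$ collect the Taylor terms of $\bar G$ of degree less than $s$. Let $P^\circ$ and $\cU^\circ-\bar G^\circ$ collect the Taylor terms of $P$ and $\cU-\bar G$ of degree less than $s-1$. Set $G^\circ=(I-P^\circ+\Pi)\cU^\circ$. Then $P^\circ1=1$ and $\mu\,\cU^\circ=\bar G^\circ$, so the pair $(G^\circ,P^\circ)$ has corrector $\cU^\circ$ and averaged field $\bar G^\circ$. The operators $P^\circ_z$ need not be positive, and the construction does not use positivity. Since $\cU=ZG\in\Lip_{s-1}$, near $0$ we have
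\begin{equation}\label{eq:model}
\begin{gathered}
 |\bar G-\bar G^\circ|\le C|z|^s,\qquad
 \|\nabla(\cU-\cU^\circ)\|\le C|z|^{s-2},\\
 \|G-G^\circ\|+\|P-P^\circ\|+\|\cU-\cU^\circ\|\le C|z|^{s-1}.
\end{gathered}
\end{equation}
For $n<s/2$, we define $\beta_n(D)$ as the coefficient of this model. The next lemma, proved in Appendix~\ref{app:geometry}, shows that it does not depend on $s$.

\begin{lemma}[Structure of the coefficients]\label{lem:coeff}
The vector $\beta_n(D)$ depends on the update and the kernel only through the Taylor coefficients of $\bar G$ up to degree $2n$ and those of $G,P$ up to degree $2n-1$. It is a polynomial in $D$ divided by a finite product of the polynomials $\Delta_l(D)=\prod_{|\alpha|=l}\alpha\cdot\kappa$.
\end{lemma}

\subsection{A Pointwise Inequality}
Write $m_N=\sum_{1\le n<N}\eta^n\beta_n(D)$.

\begin{proposition}[Uniform test functions]\label{prop:test}
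Under Assumptions~\ref{as:markov}--\ref{as:gain}, there are $r,\eta_0,C,C_*>0$ with the following properties. Every coefficient defined above satisfies $|\beta_n(D)|\le C(C_*n)^n$. Let $0<\eta\le\eta_0$, and take
\[
\begin{array}{lll}
 N=\lceil s/2\rceil, & \mathsf e=\eta^{s/2} & \text{in the smooth case},\\[2pt]
 \text{any }N\ge1\text{ with }C_*N\eta\le\tfrac12,\quad & \mathsf e=(C_*N\eta)^N\quad & \text{in the analytic case}.
\end{array}
\]
Then for each unit vector $\ell$ there is a real measurable $f$, with $\sup|f|\le C\|D^{-1}\|/\eta$, such that
\begin{equation}\label{eq:key}
 \ell^\top(z-m_N)\le(\cP-I)f+C(\mathsf e+\mathsf t_r)
 \qquad\text{on }\mathsf Y\times\R^d .
\end{equation}
\end{proposition}

\begin{proof}[Proof idea]
The function $\varphi_a$ can be as large as $\|D^{-1}\|$, but only the scaled gradient $\xi\mapsto\nabla\varphi_a[D\xi]$ and its derivatives enter $U_a$ and $\cT_ja$. In the coordinates of Lemma~\ref{lem:normal}, this scaled gradient is bounded by a uniform multiple of $a$ in a norm on power series. We can therefore iterate \eqref{eq:coeff} and truncate. Clipping each normal coordinate separately extends the test function to the whole space and preserves the scaling. The complete proof is in Appendix~\ref{app:test}.
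\end{proof}

\section{Stationary Mean Bias}
In both theorems, $r,\eta_0,C_*$ come from Proposition~\ref{prop:test}, $0<\eta\le\eta_0$, $D\in\cD_K$, and $\pi$ is any invariant law of \eqref{eq:rec} with $\tau_r(\pi)<\infty$.

\begin{theorem}[Expansion to every order]\label{thm:smooth}
Under Assumptions~\ref{as:markov}--\ref{as:gain}, in the smooth case of order $s>2$,
\[
 \Bigl|m-\sum_{1\le n<s/2}\eta^n\beta_n(D)\Bigr|
 \le C\bigl\{\eta^{s/2}+\tau_r(\pi)\bigr\}.
\]
\end{theorem}

\begin{theorem}[Exponential accuracy]\label{thm:analytic}
Under Assumptions~\ref{as:markov}--\ref{as:gain}, in the analytic case, $|\beta_n(D)|\le C(C_*n)^n$ for all $n\ge1$, and
\[
 \Bigl|m-\sum_{1\le n<N}\eta^n\beta_n(D)\Bigr|
 \le C\bigl\{(C_*N\eta)^N+\tau_r(\pi)\bigr\}
 \qquad\text{for }1\le N\le\frac1{2C_*\eta},
\]
with $C$ independent of $N$. For $N=\lfloor1/(2C_*\eta)\rfloor$, the error is at most $C\{e^{-c/\eta}+\tau_r(\pi)\}$.
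\end{theorem}

\begin{proof}[Proof of both theorems]
Integrate \eqref{eq:key} against $\pi$. The term $(\cP-I)f$ has integral zero because $f$ is bounded. Now maximize over $\ell$. For the last assertion, use $(C_*N\eta)^N\le2^{-N}$.
\end{proof}

\begin{proposition}[Exponential localization]\label{prop:local}
Under Assumption~\ref{as:global}, for each $r>0$ there are $\eta_0,\rho_0,C,c>0$ such that the following holds for $\eta\le\eta_0$ and $\rho\in(0,\rho_0]^{L-1}$. Every invariant law on $\mathsf Y\times\sZ$ satisfies $\tau_r(\pi)\le Ce^{-c/\eta}$. Such a law exists if $\mathsf Y$ is finite and $G,P$ are continuous. If $\sZ$ is bounded, the law of $(Y_k,z_k)$ obeys the same bound for all $k\ge C/\varepsilon_L$, from any initial law on $\mathsf Y\times\sZ$.
\end{proposition}
Appendix~\ref{app:local} contains the proof. Thus, under Assumption~\ref{as:global}, the errors in Theorems~\ref{thm:smooth} and~\ref{thm:analytic} are $O(\eta^{s/2})$ and $O(e^{-c/\eta})$, without any assumption on stationary moments.

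\section{Expansion as the Step-Size Ratios Vanish}
A bounded rational function of several variables need not have a Taylor expansion at the origin. For the coefficients $\beta_n$, the form of the denominator excludes this behavior.

\begin{theorem}[Joint expansion]\label{thm:ratio}
Suppose that Assumptions~\ref{as:markov} and~\ref{as:smooth} hold with order $s>2$ and that $J$ is nested Hurwitz. Take $\rho_0$ from Proposition~\ref{prop:gains}. For $n<s/2$, the map $\rho\mapsto\beta_n(D_\rho)$ is a ratio of polynomials whose denominator has no zero on $[0,\rho_0]^{L-1}$. Let $\beta_{n,j}$, $j\in\mathbb N_0^{L-1}$, be its Taylor coefficients at $0$. For every integer $M\ge0$, uniformly in $\eta\le\eta_0$ and $\rho\in(0,\rho_0]^{L-1}$,
\begin{equation}\label{eq:joint}
 m=\sum_{1\le n<s/2}\ \sum_{|j|\le M}\beta_{n,j}\,\eta^n\rho^j
 +O\bigl(\eta^{s/2}+\eta|\rho|^{M+1}+\tau_r(\pi)\bigr).
\end{equation}
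For two timescales, $\eta^n\rho^j=\eta^{n-j}\varepsilon^j$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:normal} gives $\Lambda=TD_\rho JT^{-1}(I+E)^{-1}$. The factors other than $D_\rho$ are uniformly bounded, as are their inverses. Comparing singular values shows that $|\kappa_i|$ is comparable to the $i$th diagonal entry of $D_\rho$. For fixed $\alpha\ne0$, we also have
\[
 \Theta^{-1}\sum_i\alpha_i|\kappa_i|\le|\alpha\cdot\kappa|\le\sum_i\alpha_i|\kappa_i|.
\]
So $|\alpha\cdot\kappa|$ is comparable to the first diagonal entry of $D_\rho$ for which $\alpha_i>0$, and that entry is a monomial in $\rho$. By Lemma~\ref{lem:coeff}, $\beta_n(D_\rho)=p(\rho)/q(\rho)$ with polynomials $p,q$ such that $c\rho^\gamma\le|q(\rho)|\le C\rho^\gamma$ on $(0,\rho_0]^{L-1}$, for some multi-index $\gamma$. The coefficient bound in Proposition~\ref{prop:test} gives $|p(\rho)|\le C\rho^\gamma$ as well.

A polynomial that is $O(\rho^\gamma)$ on this box is divisible by $\rho^\gamma$, as one sees by sending one variable to zero with the others fixed. After cancelling $\rho^\gamma$, the denominator has modulus at least $c$ on the closed box. Taylor's theorem in $\rho$ and Theorem~\ref{thm:smooth} now give \eqref{eq:joint}.
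\end{proof}

We now return to Assumptions 1--5 of \cite{MS}. There $L=2$, the input is an exogenous finite Doeblin chain, and $J$ is nested Hurwitz. The update $G$ is $C^2$ with globally bounded first and second derivatives, $\bar G$ is locally $C^3$, and the selected invariant laws satisfy $\E_\pi|z|^4\le C\eta^2$.

\begin{corollary}[Sharp first-order remainder]\label{cor:MS}
Under Assumptions 1--5 of \cite{MS}, $m=\eta b(\rho)+o(\eta^{3/2})$ uniformly in small $\rho$. Those assumptions imply no bound $O(\eta^{\gamma})$ with $\gamma>3/2$. If also $\bar G\in\Lip_4$ and $G\in\Lip_3$ near $0$, then
\[
 m=\eta b(\rho)+O(\eta^2)
  =\eta b_0+\varepsilon b_1+\frac{\varepsilon^2}{\eta}b_2
  +O\Bigl(\eta^2+\frac{\varepsilon^3}{\eta^2}\Bigr).
\]
\end{corollary}
\begin{proof}
Linear growth of $G$ gives $\mathsf t_r\le C|z|^4$, so $\tau_r(\pi)=O(\eta^2)$. Comparing Theorem~\ref{thm:smooth} at $s=3$ with \eqref{eq:MS} identifies $\beta_1(D_\rho)=b(\rho)$, whose Taylor coefficients are $b_0,b_1,b_2,\dots$. The display is the case $s=4$, $M=2$ of Theorems~\ref{thm:smooth} and~\ref{thm:ratio}. The $o(\eta^{3/2})$ bound is proved in Appendix~\ref{app:littleo}. The negative assertion follows from Proposition~\ref{prop:sharp}(a) with $3<s<2\gamma$.
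\end{proof}

\section{Extrapolation to Arbitrary Order}
Multiplying all steps by a common factor leaves $\beta_n(D_\rho)$ unchanged. One set of weights therefore works for all ratios. For $N\ge2$ and $1\le j\le N$, put
\[
 \eta_j=\frac{j^2}{N^2}\,\eta,\qquad
 \omega_j=\prod_{\substack{1\le i\le N\\ i\ne j}}\frac{i^2}{i^2-j^2}
 =\frac{2(-1)^{j-1}(N!)^2}{(N-j)!\,(N+j)!}.
\]

\begin{proposition}[Uniform extrapolation]\label{prop:rr}
Suppose that Assumptions~\ref{as:markov}, \ref{as:smooth} and~\ref{as:global} hold and that $J$ is nested Hurwitz. Let $m(\eta_j)$ be the mean of an invariant law on $\mathsf Y\times\sZ$ with step $\eta_j$ and gain $D_\rho$. Uniformly in small $\rho$,
\[
 \Bigl|\sum_{j=1}^N\omega_jm(\eta_j)\Bigr|\le
 \begin{cases}
 C_N\eta^N&\text{in the smooth case with }s=2N,\\
 Ce^{-c/\eta}&\text{in the analytic case with }N=\lfloor1/(2C_*\eta)\rfloor.
 \end{cases}
\]
\end{proposition}
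\begin{proof}
The $\omega_j$ are the Lagrange weights for evaluation at zero. Hence $\sum_j\omega_j=1$ and $\sum_j\omega_j\eta_j^n=0$ for $1\le n<N$. Also $|\omega_j|\le2$. Apply Theorem~\ref{thm:smooth} or~\ref{thm:analytic} and Proposition~\ref{prop:local} at each $\eta_j$, with the same $N$. In the analytic case the errors sum to at most $CN(2^{-N}+e^{-c/\eta})$, and we absorb the factor $N$ by decreasing $c$.
\end{proof}
The base ratio may depend on $\eta$ in any way. In particular, the base run may lie on any of the paths $\varepsilon=\eta^p$ considered in \cite{MS}, and the weights do not depend on $p$.

\section{Finite-Time Consequences}
Inequality \eqref{eq:key} also applies without stationarity. Let $\nu_k$ be the law of $(Y_k,z_k)$, and put $\bar z=n^{-1}\sum_{k=k_0}^{k_0+n-1}z_k$.

\begin{theorem}[Bias of tail averages]\label{thm:finite}
With the assumptions and notation of Proposition~\ref{prop:test}, for any initial law for which the right side is finite,
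\[
 |\E\bar z-m_N|\le C\Bigl\{\mathsf e+\frac{\|D^{-1}\|}{\eta n}
 +\frac1n\sum_{k=k_0}^{k_0+n-1}\tau_r(\nu_k)\Bigr\}.
\]
\end{theorem}
\begin{proof}
Integrate \eqref{eq:key} against $\nu_k$ and average over $k$. The terms involving $f$ telescope and contribute at most $2\sup|f|/n$.
\end{proof}
For $D=D_\rho$, the middle term is $1/(\varepsilon_Ln)$. Under Assumption~\ref{as:global} with bounded $\sZ$, the last term is exponentially small once $k_0\ge C/\varepsilon_L$. The initialization bound in \cite{MS} also decays exponentially in $k_0$, but it requires a coupling assumption, which we do not make.

\section{Sharpness in a Solvable Example}
Let $Y_k$ be independent symmetric signs. We use a reduced form of the example in \cite{MS}:
\begin{equation}\label{eq:example}
 x_{k+1}=x_k+\eta(Y_k-x_k),\qquad
 \theta_{k+1}=\theta_k+\varepsilon\{\phi(x_k)-\theta_k\},
\end{equation}
with $\phi(0)=\phi'(0)=0$. In stationarity, $x=\eta\sum_{j\ge0}(1-\eta)^jY_{-1-j}\in[-1,1]$ and $\E\theta=\E\phi(x)$. We specify $\phi$ on $[-1,1]$ and cut it off smoothly outside. Then $J=-I$, and Assumption~\ref{as:global} holds with $\lambda_1=0$. A superscript $\theta$ denotes the slow component.

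\begin{proposition}[Lower bounds]\label{prop:sharp}
The following hold for all sufficiently small $\eta$ and $\rho$.
\begin{itemize}
\item[(a)] For $s>2$ and $\phi(x)=|x|^s$, the smooth case of order $s$ holds, $\beta_n^\theta=0$ for $n<s/2$, and $\E\theta\ge(\eta/2)^{s/2}$. For $s>3$, Assumptions 1--5 of \cite{MS} hold.
\item[(b)] For some $\phi$ analytic on $[-1,1]$, $|\beta_n^\theta|\ge n!/8^n$ for every $n$. The bias series then diverges for every $\eta>0$.
\item[(c)] For some smooth $\phi$ vanishing near $0$, all $\beta_n^\theta$ vanish and $\E\theta\ge\frac12e^{-2/\eta}$.
\end{itemize}
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:smooth} and Proposition~\ref{prop:local}, the $\beta_n^\theta$ are the coefficients of the asymptotic expansion of $\E\phi(x)$. The $l$th cumulant of $x$ is that of $Y_0$ multiplied by $\eta^l/\{1-(1-\eta)^l\}$. So each even moment is analytic at $\eta=0$, and
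\begin{equation}\label{eq:moments}
 \E x^2=\frac{\eta}{2-\eta},\qquad
 \E x^{2j}=(2j-1)!!\,(\eta/2)^j+O(\eta^{j+1}).
\end{equation}

(a) Jensen's inequality and \eqref{eq:moments} give $(\eta/2)^{s/2}\le\E|x|^s\le C\eta^{s/2}$. For $s>3$, $\phi$ is $C^3$. Since $\theta$ is a weighted average of past values of $\phi(x)$, we have $\E\theta^4\le\E x^4=O(\eta^2)$.

(b) Take $\phi(x)=\sum_{j\ge1}\sigma_j(x/2)^{2j}$ with $\sigma_j=\pm1$. The terms with $j>n$ contribute $O(\eta^{n+1})$ to $\E\phi(x)$. Hence $\beta_n^\theta$ equals $\sigma_n(2n-1)!!\,8^{-n}$ plus a number determined by $\sigma_1,\dots,\sigma_{n-1}$. Choose $\sigma_n$ recursively so that the two summands do not have opposite signs, and use $(2n-1)!!\ge n!$.

(c) Take $0\le\phi\le1$, equal to $0$ on $[-1,1/2]$ and to $1$ on $[3/4,1]$. By \eqref{eq:moments}, $\E\phi(x)=O(\eta^j)$ for every $j$. If the last $k=\lceil\eta^{-1}\log8\rceil$ signs are positive, then $x\ge1-2(1-\eta)^k\ge3/4$. This event has probability $2^{-k}\ge\frac12e^{-2/\eta}$.
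\end{proof}

The tail term is also necessary. In \eqref{eq:example}, take $\phi=0$ and replace $-\theta$ by a smooth compactly supported drift that equals $-\theta$ near $0$ and vanishes at $1$. All $\beta_n^\theta$ are zero. For each $p\in[0,1]$, there is an invariant law with mass $p$ at $\theta=1$ and mass $1-p$ at $\theta=0$, and its slow bias is $p$. The choice $p=\eta^2$ satisfies the fourth-moment hypothesis of \cite{MS}. That hypothesis alone therefore cannot give a remainder smaller than $\eta^2$, however smooth the data are.

\section{Conclusion}
The stationary bias of nonlinear multi-timescale SA has an expansion in the fastest step that is uniform in the step-size ratios, with coefficients that remain regular as the ratios vanish. Up to the tail term, its accuracy is $\eta^{s/2}$ for smoothness $s$ and exponential for analytic data. We have not identified the best constant in the exponential rate. We also have not treated unbounded noise, or the variance and cost of the extrapolated estimators.

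\begin{thebibliography}{99}
\bibitem{AG} S.~Allmeier and N.~Gast. Computing the bias of constant-step stochastic approximation with Markovian noise. \emph{Advances in Neural Information Processing Systems} 37, 2024. arXiv:2405.14285.
\bibitem{Arnold} V.~I.~Arnold. \emph{Geometrical Methods in the Theory of Ordinary Differential Equations}. Springer, 2nd edition, 1988.
\bibitem{BMP} A.~Benveniste, M.~M\'etivier, and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{Borkar} V.~S.~Borkar. Stochastic approximation with two time scales. \emph{Systems \& Control Letters} 29:291--294, 1997.
\bibitem{BM} V.~S.~Borkar and S.~P.~Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. \emph{SIAM J. Control Optim.} 38:447--469, 2000.
\bibitem{DDB} A.~Dieuleveut, A.~Durmus, and F.~Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.} 48:1348--1382, 2020.
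\bibitem{HL} E.~Hairer and C.~Lubich. The life-span of backward error analysis for numerical integrators. \emph{Numer. Math.} 76:441--462, 1997.
\bibitem{HCX} D.~Huo, Y.~Chen, and Q.~Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953, 2022.
\bibitem{HZCX} D.~Huo, Y.~Zhang, Y.~Chen, and Q.~Xie. The collusion of memory and nonlinearity in stochastic approximation with constant stepsize. arXiv:2405.16732, 2024.
\bibitem{KL} H.-O.~Kreiss and J.~Lorenz. \emph{Initial-Boundary Value Problems and the Navier--Stokes Equations}. Academic Press, 1989.
\bibitem{KY} H.~J.~Kushner and G.~G.~Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2nd edition, 2003.
\bibitem{KDCX} J.~Kwon, L.~Dotson, Y.~Chen, and Q.~Xie. Two-timescale linear stochastic approximation: Constant stepsizes go a long way. arXiv:2410.13067, 2024.
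\bibitem{LBG} D.~R.~Lamouri, D.~Baudry, and N.~Gast. The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409, 2026.
\bibitem{LLRW} J.~Li, Z.~Lou, S.~Richter, and W.~B.~Wu. Stochastic gradient descent: A nonlinear time series perspective. arXiv:2610.20894, 2026.
\bibitem{MS} A.~Ch.~Madhusudanarao and R.~Singh. Stationary bias and extrapolation in nonlinear two-timescale stochastic approximation. arXiv:2610.10246, 2026.
\bibitem{MST} J.~C.~Mattingly, A.~M.~Stuart, and M.~V.~Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. \emph{SIAM J. Numer. Anal.} 48:552--577, 2010.
\bibitem{Neishtadt} A.~I.~Neishtadt. The separation of motions in systems with rapidly rotating phase. \emph{J. Appl. Math. Mech.} 48:133--139, 1984.
\bibitem{Rio} E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22:146--163, 2009.
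\bibitem{TT} D.~Talay and L.~Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.} 8:483--509, 1990.
\end{thebibliography}

\appendix
\section*{Supplementary Proofs}
Appendix~\ref{app:geometry} contains the linear algebra. Appendix~\ref{app:test} constructs the test functions, first for analytic data and then for finite smoothness. Appendix~\ref{app:local} proves localization and is independent of the other two.

\section{Geometry of the gains and structure of the coefficients}\label{app:geometry}
\subsection{Proof of Proposition~\ref{prop:gains}}
We induct on $L$; the case $L=1$ is immediate. Write
\[
 J=\begin{pmatrix}A&J_{12}\\J_{21}&J_{22}\end{pmatrix},\qquad
 S=J_{22}-J_{21}A^{-1}J_{12},\qquad D=\diag(I,\rho_1\Gamma).
\]
By induction and scale invariance, $k(t)=e^{t\rho_1\Gamma S}\rho_1\Gamma$ is bounded in $L^1(0,\infty)$, uniformly in $\rho_1$ and in sufficiently small values of the other ratios. For a unit vector $\xi=(\xi_1,\xi_2)$, put $(x,v)(t)=e^{tDJ}D\xi$ and $u=x+A^{-1}J_{12}v$. Then $|u(0)|\le C$, $v(0)=\rho_1\Gamma\xi_2$, and
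\[
 \dot v=\rho_1\Gamma(Sv+J_{21}u),\qquad
 \dot u=Au+A^{-1}J_{12}\dot v .
\]
The first equation gives $v=k\xi_2+k*(J_{21}u)$. Since $A$ is Hurwitz, variation of constants in the second gives, for the $L^1$ norms on any interval $[0,t]$,
\[
 \|v\|_1\le C(1+\|u\|_1),\qquad
 \|u\|_1\le C+C\rho_1(\|u\|_1+\|v\|_1).
\]
For small $\rho_1$, both norms are bounded independently of $t$. Summing over a basis of vectors $\xi$ bounds $\int_0^\infty\|e^{tDJ}D\|dt$. Since $D$ is invertible, $DJ$ is Hurwitz.

The integral is locally bounded on the set where $DJ$ is Hurwitz. Compactness therefore gives the assertion for $L=2$.

Finally, let $H=-J$ and $D$ be symmetric positive definite, and put $X=H^{1/2}DH^{1/2}$. Then $e^{tDJ}D=H^{-1/2}Xe^{-tX}H^{-1/2}$. Each of the $d$ eigenvalues of $Xe^{-tX}$ is positive and has integral one. \qed

\subsection{Proof of Lemma~\ref{lem:normal}}
Put $X=DJ$. Then $\int_0^\infty\|e^{tX}X\|dt\le\Theta$. Applying this to a unit eigenvector gives $|\kappa_i|\le\Theta|\Re\kappa_i|$, and hence $\Theta\ge1$. The identity $e^{tX}=-\int_t^\infty e^{t'X}X\,dt'$ gives $\|e^{tX}\|\le\Theta$.

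There is $C_0=C_0(d,\Theta)$ such that every complex square matrix $X'$ of size at most $d$ with $\sup_{t\ge0}\|e^{tX'}\|\le\Theta$ has norm at most $C_0$ times its spectral radius. Indeed, by positive scaling it suffices to consider $\|X'\|=1$. In each size these matrices form a compact set. None is nilpotent, since a nonzero nilpotent matrix has an unbounded exponential. The spectral radius is continuous, so it has a positive minimum.

Choose a unitary $Q$ such that $Q^*XQ$ is upper triangular with diagonal $\kappa_1,\dots,\kappa_d$. The exponential of its block with indices $i,\dots,d$ is the corresponding block of $Q^*e^{tX}Q$. That block of $Q^*XQ$ therefore has norm at most $C_0|\kappa_i|$. Hence $Q^*XQ=\Lambda(I+E')$, with $E'$ strictly upper triangular and $|E'_{ij}|\le C_0$. Taking $T=\diag(\delta^{-1},\dots,\delta^{-d})Q^*$ gives $E_{ij}=\delta^{j-i}E'_{ij}$. It remains to choose $\delta>0$ small, depending only on $d$ and $\Theta$. \qed

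\subsection{Proof of Lemma~\ref{lem:coeff}}
Call the Taylor coefficients up to degree $k$ the $k$-jet. The $k$-jet of $\varphi_a$ is determined by those of $\bar a$ and $\bar G$. So the $k$-jet of $\cT_ja$ is determined by the $(k+j+1)$-jets of $\bar a,\bar G$ and the $(k+j)$-jets of $a,G,P$.

We claim that, for $n\ge1$, the $k$-jet of $a_n$ is determined by the $(k+2n)$-jet of $\bar G$ and the $(k+2n-1)$-jets of $G,P$. For the term $\cT_na_0$, this follows from $\bar a_0=a_0$ and $n+1\le2n$. For $j<n$, the $k$-jet of $\cT_ja_{n-j}$ requires at most the $(k+2j)$-jets of $a_{n-j},\bar G,G,P$, and induction applies. Taking $k=0$ proves the first assertion.

Only finitely many operations are involved. Each is polynomial in $D$, except for the inversion of $\varphi\mapsto\nabla\varphi[DJz]$ in some degree $l$. That map is linear in $D$ and has determinant $\Delta_l(D)$. Cramer's rule finishes the proof. \qed

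\section{Construction of the test functions}\label{app:test}
We prove Proposition~\ref{prop:test}. In the first three subsections, $(G,P)$ is either the analytic pair or the polynomial model. For the model, $\cP f(y,z)$ means $[P_zf(\cdot,z')](y)$ evaluated at $z'=z+\eta DG(y,z)$. Constants in these subsections do not depend on $N$.

\subsection{Coordinates and Norms}
Set $w=Tz$, with $T$ from Lemma~\ref{lem:normal}. For each field $F\in\{G,\bar G,\cU\}$, put
\[
 \widehat F(w)=(I+E)TJ^{-1}F(T^{-1}w),\qquad\text{so that}\qquad TDF=\Lambda\widehat F.
\]
This change and its inverse are uniformly bounded. We drop the hats and view all functions as functions of $w$. The recursion and the averaged field become
\[
 w^+=w+\eta\Lambda G(y,w),\qquad \bar G(w)=w+q(w),\qquad q(w)=Ew+O(|w|^2).
\]
The definitions in Section~\ref{sec:hierarchy} involve $D$ only through the vectors $DG$, $D\bar G$ and $D\cU$. They therefore keep their form, with $\Lambda$ in place of $D$. Note that $\|\Lambda\|\le\|J\|$.

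For a series with scalar, $\sB$-valued or operator-valued coefficients, define
\[
 \|a\|_u=\sum_\alpha\|a_\alpha\|u^{|\alpha|}.
\]
For vectors of series, sum over the components. These norms are submultiplicative and dominate the supremum on $\{|w|_\infty\le u\}$. The binomial theorem gives
\begin{equation}\label{eq:cauchy}
 \sum_\alpha\frac{\sigma^{|\alpha|}}{\alpha!}\|\partial^\alpha a\|_u=\|a\|_{u+\sigma}.
\end{equation}
Substituting $z=T^{-1}w$ changes the radius in these norms by at most a fixed factor. So we can fix $R>0$, independently of $D$, such that
\begin{equation}\label{eq:R}
 \|G\|_{2R}+\|P\|_{2R}+\|Z\|_{2R}+\|a_0\|_{2R}\le C,\qquad
 \|q\|_u\le\frac{u}{2\Theta}\quad(0<u\le2R).
\end{equation}
For $Z$, use the Neumann series in $Z_0(P-P_0)$. For $q$, use $\|q\|_u\le u/(4\Theta)+Cu^2$.

\subsection{The Uniform Transport Estimate}
\begin{lemma}\label{lem:transport}
Put $W_a=\Lambda\nabla\varphi_a$. For $R\le u\le2R$, we have $\|W_a\|_u+\|U_a\|_u\le C\|a\|_u$. There is also a constant $C_1$ such that
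\begin{equation}\label{eq:Tj}
 \|\cT_ja\|_u\le(C_1/\sigma)^j\|a\|_{u+\sigma}
 \qquad(j\ge1,\ R\le u<u+\sigma\le2R).
\end{equation}
\end{lemma}

\begin{proof}
For a scalar series $g$ without constant term, set
\[
 \mathcal Ig=\sum_{\alpha\ne0}\frac{g_\alpha w^\alpha}{\alpha\cdot\kappa},
 \qquad \mathcal Wg=\Lambda\nabla\mathcal Ig .
\]
Then $\mathcal Wg\cdot w=g$. Since $|\alpha\cdot\kappa|\ge\sum_i\alpha_i|\Re\kappa_i|\ge\Theta^{-1}\sum_i\alpha_i|\kappa_i|$,
\begin{equation}\label{eq:noloss}
 u\|\mathcal Wg\|_u
 =\sum_{\alpha\ne0}|g_\alpha|u^{|\alpha|}\,
  \frac{\sum_i\alpha_i|\kappa_i|}{|\alpha\cdot\kappa|}
 \le\Theta\|g\|_u .
\end{equation}
With $\varphi_a=\mathcal Ig$, the first equation in \eqref{eq:transport} reads $g+\mathcal Wg\cdot q=\bar a-\langle a\rangle$. By \eqref{eq:R} and \eqref{eq:noloss}, the map $g\mapsto\mathcal Wg\cdot q$ has norm at most $1/2$ on the Banach space of series with finite norm and no constant term. There is thus a solution with $\|g\|_u\le2\|\bar a\|_u\le C\|a\|_u$, and it is the unique formal solution. This bounds $W_a$, and then $U_a=W_a\cdot\cU-Za$.

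In multi-index notation,
\[
 \cT_ja=-\sum_{|\alpha|=j}\frac{(\Lambda G)^\alpha}{\alpha!}
 \Bigl(\frac{\partial^\alpha W_a\cdot G}{j+1}+P\,\partial^\alpha U_a\Bigr).
\]
By \eqref{eq:cauchy}, its norm at radius $u$ is at most $C\|\Lambda G\|_{2R}^j\,\sigma^{-j}(\|W_a\|_{u+\sigma}+\|U_a\|_{u+\sigma})$. This proves \eqref{eq:Tj}.
\end{proof}

\subsection{Iteration and Truncation}
Fix $N\ge1$. Put $\sigma=R/N$, $u_n=2R-n\sigma$, and $C_*=2C_1/R$, so that $C_1/\sigma=C_*N/2$. We claim that
\begin{equation}\label{eq:an}
 \|a_n\|_{u_n}\le(C_*N)^n\|a_0\|_{2R}\qquad(0\le n\le N).
\end{equation}
Indeed, $u_n+\sigma\le u_{n-j}$ for $j\ge1$. So \eqref{eq:Tj} and induction give
\[
 \|\cT_ja_{n-j}\|_{u_n}\le2^{-j}(C_*N)^n\|a_0\|_{2R},
\]
and we sum over $j$. Taking $n=N$ proves $|\beta_N(D)|\le C(C_*N)^N$.

Now suppose that $C_*N\eta\le1/2$, and set $a=\sum_{n<N}\eta^na_n$. Then $\|a\|_R\le C$ and $\langle a\rangle=\ell^\top m_N$. In particular,
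\begin{equation}\label{eq:bounded}
 |m_N|+\|W_a\|_R+\|U_a\|_R\le C .
\end{equation}
The recursion \eqref{eq:coeff} gives
\[
 a-\sum_{j\ge1}\eta^j\cT_ja
 =a_0-\sum_{n<N}\ \sum_{j\ge N-n}\eta^{n+j}\cT_ja_n .
\]
For $n<N$, \eqref{eq:Tj} and \eqref{eq:an} give $\|\cT_ja_n\|_R\le C2^{-j}(C_*N)^{n+j}$. Grouping terms by $l=n+j$ bounds the double sum by $C\sum_{l\ge N}(C_*N\eta)^l\le C(C_*N\eta)^N$.

Let $\Omega=\{w\in\mathbb C^d:|w|_\infty\le R/2\}$. Choose $r$ and $\eta_0$ so that $|z|\le r$ and $\eta\le\eta_0$ imply $|w|_\infty\le R/4$ and $|\eta\Lambda G|_\infty\le R/4$. The Taylor series in \eqref{eq:step} converge at such points, and we obtain
\begin{equation}\label{eq:localid}
 \bigl|(\cP-I)f_a-\ell^\top(z-m_N)\bigr|\le C(C_*N\eta)^N\qquad(|z|\le r).
\end{equation}

\subsection{Extension to the Whole Space}
From here on, $G$, $P$ and $\cP$ belong to the actual recursion. We may assume that $R$ was chosen small enough for Assumption~\ref{as:smooth} to apply on a neighborhood of $\Omega\cap T\R^d$. We also take $\eta_0$ small enough that $w^+\in\Omega$ whenever $|z|\le r$.

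\begin{lemma}\label{lem:clip}
Let $f=\eta^{-1}\varphi(w)+U(y,w)$ be real on $\mathsf Y\times(\Omega\cap T\R^d)$, with $|U|\le C$ there. Suppose that $\varphi(0)=0$ and that, on $\Omega$, $\varphi$ is Lipschitz in each $w_i$ with constant $C/|\kappa_i|$. Then there is a real function $\tilde f$ on $\mathsf Y\times\R^d$ such that
\[
 \sup|\tilde f|\le C\|D^{-1}\|/\eta,\qquad |(\cP-I)\tilde f|\le C(1+|G|)\ \text{ everywhere},
\]
and $(\cP-I)\tilde f=(\cP-I)f$ for $|z|\le r$.
\end{lemma}

\begin{proof}
Let $\chi$ project each coordinate onto the closed disc of radius $R/2$, and set
\[
 \tilde f=\Re\{\eta^{-1}\varphi\circ\chi+U\mathbf 1_\Omega\}.
\]
Since $|\chi(w^+)_i-\chi(w)_i|\le\eta|\kappa_i||G_i|$, one step changes $\eta^{-1}\varphi\circ\chi$ by at most $C|G|$. The second term is bounded. The supremum bound follows from $1/|\kappa_i|\le\|(DJ)^{-1}\|\le C\|D^{-1}\|$. For $|z|\le r$, both $w$ and $w^+$ lie in $\Omega$, where $\tilde f=f$.
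\end{proof}

By \eqref{eq:bounded}, the lemma applies to $f_a$. For $|z|>r$, both $|(\cP-I)\tilde f_a|$ and $|z-m_N|$ are at most $C\mathsf t_r$. Together with \eqref{eq:localid}, this proves Proposition~\ref{prop:test} in the analytic case.

\subsection{Finite Smoothness}\label{app:finite}
We use the following one-step formula. Let $f=\eta^{-1}\varphi+U$, where $\nabla\varphi[\Lambda\xi]=W\cdot\xi$ and $W,U$ are continuously differentiable. With $w_t=w+t\eta\Lambda G(y,w)$, Taylor's formula gives
\begin{equation}\label{eq:onestep}
\begin{aligned}
 (\cP-I)f={}&W\cdot G+(P-I)U\\
 &+\eta\int_0^1\bigl\{(1-t)\,\nabla W(w_t)[\Lambda G]\cdot G
   +(P_w\nabla U(w_t))[\Lambda G]\bigr\}\,dt .
\end{aligned}
\end{equation}
In the last term, $P_w$ acts only on the noise argument of $\nabla U$.

\paragraph{Step 1: Comparison with the model.}
Take $N=\lceil s/2\rceil$, and decrease $\eta_0$ so that $C_*N\eta_0\le1/2$. Construct $a$, $\varphi=\varphi_a$ and $W=W_a$ for the polynomial model, whose objects we mark by $\circ$. By \eqref{eq:an}, $a=a_0+\eta a'$ with $\|a'\|_R\le C$. Since $a_0$ does not depend on $y$, we have $Z^\circ a_0=a_0$. The model's test function is therefore $f^\circ=\eta^{-1}\varphi+U^\circ$, with
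\[
 U^\circ=W\cdot\cU^\circ-a_0-\eta Z^\circ a'.
\]
For the actual recursion, we insert the actual corrector:
\[
 f_1=\eta^{-1}\varphi+U,\qquad U=W\cdot\cU-a_0-\eta Z^\circ a'.
\]
By \eqref{eq:poisson}, the first line of \eqref{eq:onestep} equals $W\cdot\bar G-\eta(P-I)Z^\circ a'$ for $(\cP,f_1)$. For $(\cP^\circ,f^\circ)$ it equals $W\cdot\bar G^\circ-\eta(P^\circ-I)Z^\circ a'$. By \eqref{eq:model}, these differ by $O(|z|^s+\eta|z|^{s-1})$.

Next we compare the integrands. By \eqref{eq:cauchy} and \eqref{eq:bounded}, $W$ and $U^\circ$ have uniformly bounded first and second derivatives on $\Omega$. Replacing $G^\circ,P^\circ$ by $G,P$, also inside $w_t$, thus changes the integrand by $O(|z|^{s-1})$. Replacing $U^\circ$ by $U=U^\circ+W\cdot(\cU-\cU^\circ)$ then changes it by $O((|z|+\eta)^{s-2})$. For every $\delta>0$, Young's inequality gives
\begin{equation}\label{eq:young}
 \eta(|z|+\eta)^{s-2}\le\delta|z|^s+C_\delta\eta^{s/2}.
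\end{equation}
Combining these estimates with \eqref{eq:localid} for the model, and using $\eta^N\le\eta^{s/2}$, we obtain
\begin{equation}\label{eq:compare}
 \bigl|(\cP-I)f_1-\ell^\top(z-m_N)\bigr|\le C(|z|^s+\eta^{s/2})\qquad(|z|\le r).
\end{equation}

\paragraph{Step 2: Control of the local moment.}
Define
\[
 \psi(w)=\sum_i\frac{|w_i|^s}{s|\Re\kappa_i|},\qquad
 V_i(w)=\frac{\kappa_i}{|\Re\kappa_i|}|w_i|^{s-2}\overline{w_i},\qquad
 f_2=\eta^{-1}\psi+\Re(V\cdot\cU).
\]
The real derivative of $\psi$ satisfies $\nabla\psi[\Lambda\xi]=\Re(V\cdot\xi)$. Moreover, $|V_i|\le\Theta|w_i|^{s-1}$, and $V$ is continuously differentiable in the real sense, with $\|\nabla V\|\le C|w|^{s-2}$. We have $\Re(V\cdot w)=-\sum_i|w_i|^s$, while \eqref{eq:R} gives
\[
 |V\cdot q^\circ|\le\Theta|w|_\infty^{s-1}\|q^\circ\|_{|w|_\infty}\le\tfrac12|w|_\infty^s .
\]
Formula \eqref{eq:onestep} holds with real parts. Together with \eqref{eq:model}, it yields
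\begin{align*}
 (\cP-I)f_2&\le\Re(V\cdot\bar G)+C\eta(|z|+\eta)^{s-2}\\
 &\le-\tfrac12|w|_\infty^s+C|z|^{2s-1}+C\eta(|z|+\eta)^{s-2}.
\end{align*}
After decreasing $r$ and applying \eqref{eq:young}, we conclude that
\begin{equation}\label{eq:drift}
 (\cP-I)f_2\le-c|z|^s+C\eta^{s/2}\qquad(|z|\le r).
\end{equation}

\paragraph{Step 3: Combination.}
Let $f=f_1-C'f_2$, with $C'$ large enough that \eqref{eq:drift} absorbs the term $|z|^s$ in \eqref{eq:compare}. Then $\ell^\top(z-m_N)\le(\cP-I)f+C\eta^{s/2}$ for $|z|\le r$. Both $\varphi$ and $\psi$ satisfy the Lipschitz condition of Lemma~\ref{lem:clip}. The extension $\tilde f$ therefore satisfies \eqref{eq:key}. This completes the proof of Proposition~\ref{prop:test}. \qed

\subsection{The Endpoint Bound in Corollary~\ref{cor:MS}}\label{app:littleo}
Here $\bar G\in C^3$, $\cU\in C^2$, and $P$ is constant. Build the model with Taylor polynomials of degree three for $\bar G$ and degree two for $\cU-\bar G$, and take $N=2$. By Lemma~\ref{lem:coeff}, $\beta_1$ is unchanged. Each bound in \eqref{eq:model} with $s=3$ gains a factor that tends to zero as $z\to0$. Step 1 therefore gives \eqref{eq:compare} with right side
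\[
 C\eta^2+\varpi(|z|+\eta)(|z|^3+\eta^{3/2}),
\]
where $\varpi$ is bounded and nondecreasing, does not depend on $\rho$, and satisfies $\varpi(0+)=0$. Apply Lemma~\ref{lem:clip} to $f_1$ and integrate. H\"older's inequality and $\E_\pi|z|^4\le C\eta^2$ give
\[
 |m-\eta\beta_1|\le C\eta^2+C\eta^{3/2}\|\varpi(|z|+\eta)\|_{L^4(\pi)}.
\]
The last norm tends to zero uniformly in $\rho$, because $z\to0$ in probability uniformly in $\rho$. \qed

\section{Proof of localization under global attraction}\label{app:local}
The argument is the finite-horizon ODE comparison of \cite{Borkar,BM}, carried out in $L^p$ with $p$ of order $1/\eta$. We use Rio's inequality \cite{Rio}: real martingale differences satisfy $\|\sum_jd_j\|_p^2\le(p-1)\sum_j\|d_j\|_p^2$ for $p\ge2$, where $\|\cdot\|_p$ is the $L^p$ norm.

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Start from a fixed point of $\mathsf Y\times\sZ$. By Assumption~\ref{as:global}(a), $G$ and $\cV$ grow at most linearly, so each $z_k$ is a bounded random variable. Put $u^i=z^i-\lambda_i(z^{>i})$. The Lipschitz conditions give
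\begin{equation}\label{eq:u}
 |z|\le C\sum_i|u^i|,\qquad
 |\bar G^i(z)-g_i(z^i,z^{>i})|\le C\sum_{i'<i}|u^{i'}|.
\end{equation}

\emph{Step 1: One block.}
Given $\delta_i>0$, choose $t_i\ge1$ such that the supremum in Assumption~\ref{as:global}(b) is at most $\delta_i$ for $t\ge t_i$. Put $n_i=\lceil t_i/\varepsilon_i\rceil$. Let $p\ge2$, and suppose that $1+\|z_j\|_p\le M$ for $l\le j\le l+n_i$. Below, $C_i$ may depend on $t_i$, but not on $p$, on the steps, or on the other horizons. Write
\begin{align*}
 G(Y_j,z_j)-\bar G(z_j)
 ={}&\{\cV(Y_{j+1},z_j)-(P_{z_j}\cV(z_j))(Y_j)\}\\
 &+\{\cV(Y_j,z_j)-\cV(Y_{j+1},z_{j+1})\}\\
 &+\{\cV(Y_{j+1},z_{j+1})-\cV(Y_{j+1},z_j)\}.
\end{align*}
The first term is a martingale difference, the second telescopes, and the third has $L^p$ norm at most $C\eta M$. So every partial sum in the window, multiplied by $\varepsilon_i$, has $L^p$ norm at most
\[
 C\varepsilon_i(\sqrt{pn_i}+1+\eta n_i)M\le C_i\sqrt{p\eta}\,M .
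\]
Within the window, the slower blocks satisfy $\|z_j^{>i}-z_l^{>i}\|_p\le C_i\rho_0M$. The sequence $\Phi^i_{(j-l)\varepsilon_i}(z_l)$ obeys the Euler scheme for $g_i(\cdot,z_l^{>i})$ with one-step error at most $C_i\varepsilon_i^2(1+|z_l|)$. We compare it with $z^i_j$, using \eqref{eq:u} and the discrete Gronwall inequality in $L^p$. The choice of $t_i$ and the Lipschitz continuity of $\lambda_i$ then give
\begin{equation}\label{eq:block}
 \|u^i_{l+n_i}\|_p\le\delta_iM+C_i\Bigl\{(\sqrt{p\eta}+\rho_0)M
 +\sum_{i'<i}\ \max_{l\le j\le l+n_i}\|u^{i'}_j\|_p\Bigr\}.
\end{equation}

\emph{Step 2: All blocks.}
Given $\delta>0$, put $\delta_L=\delta$. For $i=L,\dots,2$, choose $t_i$ as above and then set $\delta_{i-1}=\delta_i/\{3L(1+C_i)\}$. Choose $t_1$, and then $c,\rho_0>0$ such that $C_i(\sqrt c+\rho_0)\le\delta_i$ for every $i$. Take $p=c/\eta$, with $\eta\le c/2$.

Let $n=n_1+\dots+n_L$. For $k\ge n$, put $M_k=1+\max_{k-n\le j\le k}\|z_j\|_p$. Induction on $i$ in \eqref{eq:block} shows that
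\[
 \|u^i_j\|_p\le3\delta_iM_k\qquad(k-n+n_1+\dots+n_i\le j\le k).
\]
By \eqref{eq:u}, $\|z_k\|_p\le C\delta M_k$, with $C$ independent of $\delta$. Take $C\delta\le1/2$. If $\|z_k\|_p$ attains a new maximum at a time $k\ge n$, this inequality forces $\|z_k\|_p\le1$. The sequence is therefore bounded, and taking upper limits gives $\limsup_k\|z_k\|_p\le2C\delta$.

\emph{Step 3: Tails.}
Choose $\delta$ so that $2C\delta\le r/e$. On $\mathsf Y\times\sZ$, we have $\mathsf t_r\le C_r(|z|/r)^p$, with $C_r$ independent of $p$. Thus
\[
 \limsup_{k\to\infty}\E\,\mathsf t_r(Y_k,z_k)\le C_re^{-c/\eta}
\]
from every initial point. For an invariant $\pi$, apply the reverse Fatou lemma to $\cP^k\min(\mathsf t_r,H)$ and let $H\to\infty$. This gives $\tau_r(\pi)\le C_re^{-c/\eta}$.

If $\mathsf Y$ is finite and $G,P$ are continuous, the chain is Feller and its laws are tight. The Krylov--Bogolyubov theorem then provides an invariant law. If $\sZ$ is bounded, $M_k$ is bounded by a fixed constant. A smaller $\delta$ then gives $\|z_k\|_p\le r/e$ for all $k\ge n$, and $n\le C/\varepsilon_L$.
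\end{proof}

\paragraph{A sufficient condition on bounded sets.}
Suppose that $\sZ$ is bounded and that $\lambda_i(\vartheta)$ is globally asymptotically stable for $\dot\zeta=g_i(\zeta,\vartheta)$, for each $\vartheta$ in the compact set $\mathsf T=\{z^{>i}:z\in\sZ\}$. We verify Assumption~\ref{as:global}(b). Given $\delta>0$, take a closed ball $B$ containing $\{z^i:z\in\sZ\}$ and the closed $\delta$-neighborhood of $\lambda_i(\mathsf T)$.

Fix $\vartheta_0\in\mathsf T$. A globally asymptotically stable equilibrium attracts compact sets uniformly, so all solutions from $B$ are within $\delta/2$ of $\lambda_i(\vartheta_0)$ after some time $t_0>0$. By continuous dependence, for $\vartheta$ near $\vartheta_0$ all solutions from $B$ are within $\delta$ of $\lambda_i(\vartheta)$ on $[t_0,2t_0]$. They are in $B$ at time $t_0$, so restarting extends this bound to all $t\ge t_0$. A finite cover of $\mathsf T$ completes the argument.

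\end{document}
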